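\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FIX}{\mathrm{FIX}}
\newcommand{\CUT}{\mathrm{CUT}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{How Much Can Balancing Save in Off-Chain Payment Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A payment network pays interest on locked liquidity and a blockchain fee for every channel reset. Balancing algorithms try to lower this cost by splitting payments, steering them according to channel balances, and moving funds around cycles. We bound what all such algorithms can achieve. Our model has unit Poisson payments whose nonzero rates are at least the ratio of interest to fee, two-party channels whose liquidity is optimized once and then stays constant, and resets as the only on-chain operation. For symmetric demands on any topology with $n$ nodes, we prove that one fixed path per pair comes within a factor $O(\log^{1/6} n)$ of every policy, even a policy that knows all future payments. The bound extends to asymmetric demands if one constant-rate circulation is added. We also show that the factor cannot be a constant: on some networks an online policy beats all fixed paths by $\Omega((\log n/\log\log n)^{1/9})$. The exact exponent remains open.
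\end{abstract}

\section{Introduction}
Networks such as Lightning~\cite{PD} keep most payments off the blockchain by passing them through chains of two-party channels. Coins must be locked in each channel, and a channel whose coins have all moved to one side needs a blockchain transaction. The network's designer trades the first expense against the second.

Sali and Zohar~\cite{SZ} studied this trade-off when every pair of users keeps to one path. A channel that carries symmetric traffic at rate $\lambda$ then costs a constant times $\lambda^{1/3}$. They proved that if any two users may open a channel, a hub is within a factor two of optimal. They left open how to estimate analytically the benefit of algorithms that balance channels, and how to route asymmetric demands.

The hub argument needs a channel from every user to one center. It gives no information when channels are confined to a given graph, as they are in a decentralized network. In that setting a balancing algorithm can spread one user's surplus over many routes and let unrelated users share the same liquidity. It also needs to learn balances, which are private and change quickly. We ask how large a saving this can buy.

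{\vskip 2mm}\noindent{\bf Our Contributions.} The following hold in the model of Section~\ref{sec:model}, with liquidity optimized on both sides of each comparison.
\begin{itemize}
\item For symmetric demands on any topology, fixed single paths are within $O(\log^{1/6}n)$ of every policy. The policy may split payments, rebalance for free and foresee the future (Theorem~\ref{thm:main}).
\item For asymmetric demands, fixed paths and one constant-rate circulation achieve the same bound (Corollary~\ref{cor:asym}).
\item The optimal cost of fixed paths equals, up to absolute constants, a weighted sum of cut-packing linear programs (Theorem~\ref{thm:cut}).
\item The saving from balancing is unbounded. We construct networks on which an online policy gains a factor $\Omega((\log n/\log\log n)^{1/9})$ (Theorem~\ref{thm:gap}).
\end{itemize}

\subsection{Balancing Basics}
Suppose Alice and Bob pay each other at equal rates. The net amount between them is a random walk. Liquidity serves to \emph{store} this amount until it is settled, and storage can be divided among many small channels. Liquidity also limits how much one reset can \emph{settle}, and this favors a few large channels. A fixed path uses the same channels for both purposes. A balancing algorithm can separate them, and can share storage among pairs whose balances fluctuate on different time scales. Our upper bound limits this sharing, and our construction exploits it.

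\subsection{Related work}
The lifetime of a channel was analyzed in~\cite{BSZ}. Guasoni, Huberman and Shikhelman~\cite{GHS} give necessary conditions for cost-minimizing topologies and study when a hub is optimal. Chatterjee et al.~\cite{CKSSY} prove a factor two for stars on a given transaction sequence. Revive~\cite{KG} and Spider~\cite{Spider} are examples of rebalancing and of balance-aware routing. The wealth distributions that a network with given liquidities can store are studied in~\cite{DGGP,Pick}. We know of no published bound on the saving from balancing over arbitrary topologies. Combining the simulation argument of~\cite{SZ} with tree embeddings~\cite{FRT} would lose a factor $O(\log n)$.

Choosing fixed paths is a buy-at-bulk problem~\cite{AA}. We use sampled Steiner forests and strict cost shares~\cite{GKPR,FKLS}, and moat growing~\cite{AKR,GW}. Assembling a routing from rent-or-buy solutions follows Goel and Post~\cite{GP}, who treat a single sink. Lemma~\ref{lem:short} is a form of the principle that sparsity at each scale implies small total length, developed for light spanners in~\cite{CW,LS}. Our local hubs use Awerbuch's ball growing~\cite{Aw}.

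The network in Section~\ref{sec:gap} is a two-dimensional relative of the diamond graphs of~\cite{IW}. Sharing of capacity between scales appears in minimax grid matching~\cite{LSh} and in bounded solutions of the divergence equation~\cite{BB}. Perturbing a vector in a perpendicular direction, so that its length changes only to second order, is a device familiar from Nash~\cite{Nash}.

\section{The Model}\label{sec:model}
A connected simple graph $G=(V,E)$ with $n\ge2$ nodes lists the channels that may be opened. Channel $e$ has a weight $\ell_e>0$, which we also call its length. It costs $\ell_e\alpha$ per locked coin per unit time and $\ell_e\phi$ per reset. The model of~\cite{SZ} has $\ell\equiv1$. We choose the units of time and cost so that $\alpha=\phi=1$.

We write $d$ for distance in $G$, and $d_F$ for distance when the edges of $F$ are given length zero. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Logarithms are to base two.

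\paragraph{Demands}
Each user $s$ pays one coin to each user $t$ at the times of a Poisson process of rate $\lambda_{st}$, and these processes are independent. The rate of the pair $q=\{s,t\}$ is $\lambda_q=(\lambda_{st}+\lambda_{ts})/2$. Demands are \emph{symmetric} if $\lambda_{st}=\lambda_{ts}$ for all $s,t$. We ignore pairs of rate zero, and \emph{assume throughout that every other pair has $\lambda_q\ge1$}. In the original units this is $\lambda_q\ge\alpha/\phi$, which says that the pair's fees would justify locking a coin.

\begin{definition}[Policy]
Orient the edges arbitrarily. A policy consists of constant liquidities $\omega_e\ge0$ and three right-continuous random processes for each edge. These are the net amount $z_e(t)$ moved off-chain along $e$ by time $t$, the displacement $y_e(t)\in[-\omega_e/2,\omega_e/2]$ of its balance from the even split, and the number $N_e(t)$ of resets. We require that:
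\begin{enumerate}
\item the net outflow of $z(t)$ at each node equals the net amount that the node has paid by time $t$;
\item $z_e-y_e$ changes only at resets of $e$, and by at most $\omega_e$ at each reset.
\end{enumerate}
The cost of the policy is
\[
\sum_e\ell_e\omega_e+\limsup_{T\to\infty}\frac1T\sum_e\ell_e\,\E N_e(T),
\]
and $\OPT$ is the infimum of this cost over all policies.
\end{definition}

The processes may depend on all payments, including future ones. A policy that uses only the past is \emph{online}. Splitting payments and sending funds around cycles are free.

\paragraph{Fixed Paths}
A fixed routing gives each pair one path, used in both directions. The load $\lambda_e$ is the total rate of the pairs whose paths use $e$. Put
\[
\FIX=\min_{\text{fixed routings}}\ \sum_e\ell_e\lambda_e^{1/3}.
\]
For symmetric demands, a channel of liquidity $\omega$ that is reset to the even split lasts $\omega^2/(8\lambda_e)$ on average~\cite{BSZ}. The best fixed routing, with the best liquidities, therefore costs $3\sqrt[3]{2}\,\FIX$~\cite{SZ}. Rounding liquidities to whole coins changes this by a bounded factor, since nonzero loads are at least one.

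\paragraph{Cuts and Forests}
For $S\subseteq V$, let $\partial S$ be the set of edges leaving $S$, and let $\lambda(S)$ be the total rate of the pairs that $S$ separates. A \emph{packing} gives cuts weights $x_S\ge0$ such that $\sum_{S:e\in\partial S}x_S\le\ell_e$ for every $e$.

\begin{definition}[Heavy Cuts]
Let $P(M)$ be the largest total weight of a packing of cuts with $\lambda(S)\ge M$, and put $\CUT=\sum_{j\ge0}2^jP(8^j)$.
\end{definition}

The sum has finitely many nonzero terms, and $P(M)=P(1)$ for $0<M\le1$. For a collection $\Pi$ of pairs, $\SF(\Pi)$ is the least length of a forest that connects each pair. We use two published facts.
\begin{itemize}
\item[(F1)] \cite{AKR,GW} There is a packing of total weight at least $\SF(\Pi)/2$ in which every cut separates a pair of $\Pi$.
\item[(F2)] \cite{GKPR,FKLS} One can assign to every set $\Pi$ a forest $F(\Pi)$ connecting its pairs, and shares $\xi(q,\Pi)\ge0$, such that $\ell(F(\Pi))\lesssim\SF(\Pi)$, $\sum_{q\in\Pi}\xi(q,\Pi)\le\SF(\Pi)$, and $d_{F(\Pi\setminus q)}(s,t)\lesssim\xi(q,\Pi)$ for each $q=\{s,t\}\in\Pi$.
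\end{itemize}

\section{Fixed Paths Are an $O(\log^{1/6}n)$-Approximation}

\begin{theorem}\label{thm:main}
For every network and all demands as in Section~\ref{sec:model}, $\FIX\lesssim(\log n)^{1/6}\,\OPT$.
\end{theorem}

This is the combination of Theorem~\ref{thm:cut} and Lemma~\ref{lem:policy} below.

\begin{theorem}\label{thm:cut}
Under the same assumptions, $\CUT\lesssim\FIX\lesssim\CUT$.
\end{theorem}

For the first inequality, take any fixed routing. A cut with $\lambda(S)\ge M$ has $\sum_{e\in\partial S}\min(1,\lambda_e/M)\ge1$. Hence $P(M)\le\sum_e\ell_e\min(1,\lambda_e/M)$, and we sum over $M=8^j$ with weights $2^j$. The second inequality is proved in Sections~\ref{sec:forests} and~\ref{sec:paths}.

\begin{lemma}\label{lem:policy}
Every policy of cost $A$ satisfies $\CUT\lesssim(\log n)^{1/6}A$.
\end{lemma}

\begin{proof}
We test the cuts of level $j$ against the payments in a time window whose length depends on $j$. Put $\kappa=(\log n)^{1/6}$ and $\tau_j=\kappa^42^{-j}$.

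Call $e$ \emph{$j$-large} if $\omega_e>2^j/\kappa$. From an optimal packing for $P(8^j)$, delete the cuts crossed by a $j$-large edge, and call the result $x^j$. Let $X=\sum_j2^j\sum_Sx^j_S$. Then
\begin{equation}\label{eq:large}
\CUT\le X+\sum_e\ell_e\sum_{j:\,2^j<\kappa\omega_e}2^j\le X+2\kappa A.
\end{equation}

Let $W_S(I)$ be the net amount paid out of $S$ during the interval $I$. Define $W'_S(I)$ from a copy of the payment process that is independent of everything else. For a cut in $x^j$, put
\[
\chi_{j,S}(t)=\operatorname{sign}\bigl(W_S(I)-W'_S(I)\bigr),\qquad I=(t+\tau_j,\,t+2\tau_j].
\]
The variable inside the sign is a difference of two independent Poisson variables with a common mean of at least $2\cdot8^j\tau_j=2\kappa^44^j$. Its second and fourth moments show that its expected absolute value is at least a constant times its standard deviation. Also, $\chi_{j,S}(t)$ has mean zero and is independent of the payments outside $I$. So for an absolute constant $c_0>0$,
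\begin{equation}\label{eq:corr}
\E\bigl[\chi_{j,S}(t)\,W_S((t,t+3\tau_j])\bigr]=\tfrac12\E|W_S(I)-W'_S(I)|\ge c_0\kappa^22^j.
\end{equation}

Write $\Delta_j$ for the increment over $(t,t+3\tau_j]$. With signs given by the orientation,
\[
W_S((t,t+3\tau_j])=\sum_{e\in\partial S}\pm\Delta_jz_e,\qquad |\Delta_jz_e-\Delta_jy_e|\le\omega_e\Delta_jN_e.
\]
The terms $\Delta_jy_e$ of edges with $\omega_e\le c_02^j/(\kappa n^2)$ contribute at most $c_02^j/2$ to~\eqref{eq:corr}. Let $J_e$ be the set of $j$ with $c_02^j/(\kappa n^2)<\omega_e\le2^j/\kappa$. It has $O(\log n)$ elements. Define
\[
\zeta_{j,e}(t)=\frac1{\ell_e}\sum_{S:e\in\partial S}\pm x^j_S\,\chi_{j,S}(t).
\]
This has mean zero, and $|\zeta_{j,e}(t)|\le1$ by the packing constraint. Summing~\eqref{eq:corr} with weights $x^j_S$ gives
\begin{equation}\label{eq:two}
\frac{c_0}2\kappa^2X\le\sum_e\ell_e\sum_{j\in J_e}\E[\zeta_{j,e}(t)\Delta_jy_e]+\sum_e\ell_e\omega_e\sum_{j:\,2^j\ge\kappa\omega_e}\E\,\Delta_jN_e.
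\end{equation}
Average this over $t\in[0,T]$ and let $T\to\infty$.

For the reset term, we have
\[
\int_0^T\Delta_jN_e\,dt\le3\tau_jN_e(T+3\tau_0)\qquad\text{and}\qquad\omega_e\sum_{j:\,2^j\ge\kappa\omega_e}3\tau_j\le6\kappa^3.
\]
In the limit this term is therefore at most $6\kappa^3A$.

For the balance term, shift time so that $y_e$ is always evaluated at $t$. Up to a vanishing boundary error, the inner sum for $e$ has the same time average as
\[
\E\Bigl[y_e(t)\sum_{j\in J_e}\bigl(\zeta_{j,e}(t-3\tau_j)-\zeta_{j,e}(t)\bigr)\Bigr].
\]
The variables $\zeta$ here depend on the intervals $(t-2\tau_j,t-\tau_j]$ and $(t+\tau_j,t+2\tau_j]$. These intervals are pairwise disjoint, so the variables are independent. By Cauchy--Schwarz, the expectation is at most $\omega_e\sqrt{2|J_e|}\lesssim\kappa^3\omega_e$, however $y_e(t)$ depends on the payments.

Thus~\eqref{eq:two} gives $X\lesssim\kappa A$, and~\eqref{eq:large} completes the proof.
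\end{proof}

With asymmetric demands a channel also pays for drift, which $\FIX$ does not count. Drift can be handled without looking at balances.

\begin{corollary}\label{cor:asym}
For arbitrary demands as in Section~\ref{sec:model}, there is a policy of cost $O((\log n)^{1/6})\,\OPT$ that uses one fixed path per pair, sends one fixed circulation at a constant rate, and resets each channel according to its own balance.
\end{corollary}

\begin{proof}
Take a policy of cost $A\le2\,\OPT$. Along a sequence $T\to\infty$, we have $\E z(T)/T\to\mu$ and $\E N_e(T)/T\to r_e$, where $|\mu_e|\le\omega_er_e$. Hence $\sum_e\ell_e|\mu_e|^{1/2}\le A$.

The mean flow of an optimal fixed routing has the same net outflows as $\mu$. Use that routing, and send the difference as the circulation. The flow on $e$ is then $\mu_et$ plus a martingale of variance $2\lambda_et$.

For a used edge let $w=|\mu_e|^{1/2}+\lambda_e^{1/3}$. Give it liquidity $4w$, and reset it to the even split when its displacement reaches $w$ in absolute value. By Kolmogorov's inequality, it survives for time $1/(8w)$ with probability at least $1/2$. It therefore costs $O(\ell_ew)$, and the total is $O(A+\FIX)$.
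\end{proof}

\section{From Heavy Cuts to Steiner Forests}\label{sec:forests}
Let $\Pi_M$ be a random multiset containing independently $\mathrm{Poisson}(\lambda_q/M)$ copies of each pair $q$, and put $\sigma(M)=\E\,\SF(\Pi_M)$. In this section we bound these sampled forests by $\CUT$. The difficulty is that the cuts supplied by (F1) need not be heavy.

\subsection{Shortcuts in a Forest}

\begin{lemma}\label{lem:short}
Let $T$ be a forest. Add new edges $u_1v_1,u_2v_2,\dots$, called shortcuts, each joining two vertices of the same tree of $T$. Shortcut $k$ has a tail $u_k$, a scale $\rho_k\in2^{\mathbb Z}$, and a length in $[0,6\rho_k]$. Suppose that the scales are nondecreasing, and that:
\begin{enumerate}
\item[(a)] $u_k$ and $v_k$ are more than $9\rho_k$ apart in $T$ together with the earlier shortcuts;
\item[(b)] tails of different shortcuts of scale $\rho$ are at least $\rho$ apart in $T$ together with the shortcuts of smaller scale.
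\end{enumerate}
Then $\sum_k\rho_k\lesssim\ell(T)$.
\end{lemma}

\begin{proof}
We may assume that $T$ is a tree. Discarding shortcuts preserves (a) and (b), so at the loss of a factor $8$ we may assume that distinct scales differ by a factor of at least $256$.

Let $H$ be $T$ with the shortcuts added so far, viewing edges as segments. We maintain a finite tree $K$, also made of segments, and a $1$-Lipschitz map $\psi:K\to H$. When scale $\rho$ begins, every vertex of $T$ will be within $\rho/16$ of $\psi(K)$. Initially $K=T$. It suffices to show that a scale with $z\ge1$ shortcuts shortens $K$ by $\Omega(\rho z)$.

\emph{Trimming.} Root $K$ anywhere. Keep only the root and the points that have a descendant at distance at least $\rho/16$. Every vertex $v$ of $T$ is now within $\rho/8$ of $\psi(v')$ for some $v'\in K$. By (a), the trimmed tree is not a single point. Let it have $L$ leaves other than the root. A path of length $\rho/16$ was removed below each of them, so we saved at least $\rho L/16$. The root and the branch points divide the trimmed tree into at most $2L$ arcs.

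\emph{Selection.} By (b), the points $u_k'$ of this scale are at least $3\rho/4$ apart in $K$. So at most $C_1L$ of them lie within $8\rho$ of an end of their arc, for an absolute constant $C_1$. For each of the others, let $I_k$ be the closed interval of radius $8\rho$ around $u_k'$ in its arc.

Draw an arrow from $k$ to $k'\ne k$ if $I_{k'}$ meets $I_k$ or contains $v_k'$. Separation bounds the out-degrees by a constant. We can therefore select $\Omega((z-C_1L)^+)$ shortcuts with no arrows between them.

\emph{Exchange.} Process the selected shortcuts in their original order. When $k$ is reached, $v'_k$ is still in $K$, and $I_k$ is intact with nothing attached to it. By (a), the path in $K$ from $u'_k$ to $v'_k$ is longer than $9\rho-\rho/4$. It therefore begins with one half of $I_k$.

Delete the interior of that half, which has length $8\rho$. Join $u'_k$ to $v'_k$ by a new segment of length $7\rho$, mapped along the walk $\psi(u'_k),u_k,v_k,\psi(v'_k)$. The result is a tree that is shorter by $\rho$, and $\psi$ is still $1$-Lipschitz.

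The total saving is $\rho L/16+\Omega(\rho(z-C_1L)^+)=\Omega(\rho z)$. Each point deleted in an exchange was within $8\rho$ of a point $u'_k$ that remains. So every vertex of $T$ is within $9\rho\le256\rho/16$ of $\psi(K)$, as the next scale requires.
\end{proof}

\subsection{Effective Resistances}
Give edge $e$ resistance $\ell_e$. The energy of a function $g$ on the vertices of $T$ is $\sum_{e=uv\in T}(g(u)-g(v))^2/\ell_e$. The effective resistance between $s$ and $t$ is the largest ratio of $(g(s)-g(t))^2$ to the energy of $g$. To \emph{contract} a pair is to identify its two endpoints.

\begin{lemma}\label{lem:res}
Let a forest $T$ connect every pair of a multiset $\Pi$. For $q\in\Pi$, let $a_q$ be the effective resistance between the endpoints of $q$ in $T$, after all other members of $\Pi$ are contracted. Then $\sum_qa_q\lesssim\ell(T)$.
\end{lemma}

\begin{proof}
Fix $\rho\in2^{\mathbb Z}$ and consider the $z$ pairs with $16\rho\le a_q<32\rho$. Let $Q$ be $T$ with all pairs having $a_q<16\rho$ contracted. Among the endpoints of our $z$ pairs, take a maximal set of centers that are at least $\rho$ apart in $Q$. Let there be $\nu$ centers. We claim that $z\le2\nu$.

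For each of these pairs $q=\{s_q,t_q\}$ there is a function $g_q$ on $Q$, of energy at most $1/(16\rho)$, such that the $z\times z$ matrix $\bigl(g_q(s_{q'})-g_q(t_{q'})\bigr)$ is the identity. Replacing each endpoint by a nearest center turns this into a matrix $U$ of rank at most $\nu$.

The $(q,q')$ entry of $I-U$ pairs the edge differences of $g_q$ with a flow $f_{q'}$. This flow is a sum of two unit flows along paths shorter than $\rho$, so $\sum_e\ell_ef_{q'}(e)^2\le4\rho$. Thus $I-U$ is a product of two matrices with Frobenius norms at most $\sqrt{z/(16\rho)}$ and $\sqrt{4\rho z}$, and its singular values sum to at most $z/2$. On the other hand, it acts as the identity on $\ker U$, so that sum is at least $z-\nu$. The claim follows.

Choose for each center one of the $z$ pairs that has it as an endpoint. A pair is chosen at most twice, so we get at least $z/4$ distinct pairs with distinct centers as tails. Regard them as shortcuts of length zero and scale $\rho$, and do this for every $\rho$.

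Condition (b) of Lemma~\ref{lem:short} holds by the choice of centers. Condition (a) holds because distance is at least effective resistance, and contraction does not increase distances. Hence $\sum_qa_q\le128\sum_k\rho_k\lesssim\ell(T)$.
\end{proof}

\subsection{Sampled Forests}

\begin{lemma}\label{lem:sample}
$\sum_{j\in\mathbb Z}2^j\sigma(8^j)\lesssim\CUT$.
\end{lemma}

\begin{proof}
We first show that for an absolute constant $C$ and every integer $k\ge2$,
\begin{equation}\label{eq:rec}
\sigma(M)\le2P(M/k)+Ck^{-1/2}\sigma(M/k).
\end{equation}
Draw $\Pi^*=\Pi_{M/k}$ and let $T$ be an optimal forest for it. Mark each member of $\Pi^*$ independently with probability $1/k$. The marked pairs are distributed as $\Pi_M$. The unmarked pairs form an independent Poisson sample with means $(k-1)\lambda_q/M$.

Take the packing $x$ that (F1) gives for the marked pairs. Its cuts with $\lambda(S)\ge M/k$ weigh at most $P(M/k)$. Given the marked pairs, each other cut separates no unmarked pair with probability at least $e^{-1}$. Let $w$ be the weight of the cuts that separate no unmarked pair. Then $\sigma(M)\le2P(M/k)+2e\,\E w$.

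Assign each such cut to a marked pair $q$ that it separates, and write the cut as the side containing $s_q$. Let $g_q=\sum x_S\mathbf 1_S$, summed over the cuts assigned to $q$. Then $w=\sum_q(g_q(s_q)-g_q(t_q))$. The packing constraint gives $\sum_q|g_q(u)-g_q(v)|\le\ell_e$ for each edge $e=uv$. So the energies of the $g_q$ on $T$ sum to at most $\ell(T)$.

For $q\in\Pi^*$, let $r_q$ be the effective resistance across $q$ in $T$ when the unmarked pairs other than $q$ are contracted. Each function $g_q$ respects these contractions. Cauchy--Schwarz now gives
\[
w^2\le\ell(T)\sum_{q\text{ marked}}r_q.
\]
The number $r_q$ does not depend on the mark of $q$. Conditionally on $\Pi^*$, Lemma~\ref{lem:res} therefore gives
\[
\E\sum_{q\text{ marked}}r_q=\frac1{k-1}\E\sum_{q\text{ unmarked}}r_q\lesssim\frac{\ell(T)}k.
\]
Thus $\E w\lesssim k^{-1/2}\E\,\ell(T)$, which proves~\eqref{eq:rec}.

Let $Y$ be the sum in the statement. It is finite, because $\sigma(M)$ is bounded and is at most $\sum_q\lambda_qd(s_q,t_q)/M$. Also $\sum_{j\in\mathbb Z}2^jP(8^j)\le2\,\CUT$. Summing~\eqref{eq:rec} with $k=8^i$ gives
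\[
Y\le2^{i+2}\,\CUT+C2^{-i/2}Y.
\]
A sufficiently large constant $i$ finishes the proof.
\end{proof}

\section{From Steiner Forests to Fixed Paths}\label{sec:paths}
In this section the cost of a routing means $\sum_e\ell_e\lambda_e^{1/3}$. It is subadditive when routings are superposed, and erasing loops does not raise it. So we may route along walks and build them in pieces. We use one estimate repeatedly, which follows from H\"older's inequality. If the union of some walks has length $B$, and their rates times their lengths sum to $R$, then they cost at most $B^{2/3}R^{1/3}$.

\subsection{Local Hubs}
The next lemma obtains this estimate even when the short forest and the short paths are unrelated.

\begin{lemma}\label{lem:interp}
Suppose that a family of pairs is connected by a forest of length at most $B$, and that $\sum_q\lambda_qd(s_q,t_q)\le R$. Then the family has a routing of cost $O(B^{2/3}R^{1/3})$.
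\end{lemma}

\begin{proof}
By H\"older's inequality it suffices to treat a single tree $T$. Start with $N_i=V(T)$ at a scale $2^i$ below all positive distances. Let $N_{i+1}$ be a maximal $2^{i+1}$-separated subset of $N_i$ in the metric $d$. Give each point of $N_i$ a parent in $N_{i+1}$ within distance $2^{i+1}$. The ancestor $a_i(s)\in N_i$ of a vertex $s$ is then within $2^{i+1}$ of $s$.

We build a subgraph $H$, starting from $T$. Go through the scales in increasing order, and examine each $u\in N_i$ once. If some $v\in N_i$ has $d(u,v)\le6\cdot2^i$ but is more than $9\cdot2^i$ from $u$ within $H$, put $u$ in a set $Z_i$ and add to $H$ a shortest path to one such $v$. Lemma~\ref{lem:short} gives
\begin{equation}\label{eq:Z}
\sum_i2^i|Z_i|\lesssim B.
\end{equation}
Finally, add a shortest path from each $u\in Z_i$ to its parent. Now $\ell(H)\lesssim B$, and each point of $N_i$ is within $9\cdot2^i$ of its parent in $H$.

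Consider a pair with $2^i\le d(s,t)<2^{i+1}$. Route $s$ to $a_i(s)$ and $t$ to $a_i(t)$ in $H$. These two ancestors are within $6\cdot2^i$ of each other in $G$. Unless both lie in $Z_i$, join them in $H$ by a path of length at most $9\cdot2^i$. The walks used so far have length $O(d(s,t))$, so over all pairs they cost $O(B^{2/3}R^{1/3})$.

The remaining demands of scale $i$ form a graph on $Z_i$. Their total rate $w_i$ satisfies $\sum_i2^iw_i\le R$. Choose a vertex of this graph as a hub, and let $X_r$ be the set of vertices within $r$ hops of it. Take the least $r\ge0$ with $|X_{r+1}|\le2|X_r|$. Route every demand that meets $X_r$ through the hub, along a breadth-first tree of $X_{r+1}$ whose edges are realized by shortest paths of $G$. Delete $X_r$ and repeat.

For $-1\le h<r$, put the tree edges whose deeper end has depth $r-h$ in class $h$. There are at most $|X_{r-h}|\le2^{-h}|X_r|$ of them. The deleted sets are disjoint, so over all hubs class $h$ has length at most $6\cdot2^{i-h}|Z_i|$. Each demand uses at most two tree edges of each class. Summing over $h$, scale $i$ costs
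\[
O\bigl((2^i|Z_i|)^{2/3}(2^iw_i)^{1/3}\bigr).
\]
H\"older's inequality and~\eqref{eq:Z} bound the sum over $i$ as required.
\end{proof}

\subsection{Joining Components}
A short $d_F$-path may visit many components of $F$. After enlarging $F$, one component suffices. Below, the components of an edge set do not include isolated vertices.

\begin{lemma}\label{lem:close}
Every $F\subseteq E$ is contained in a set $\overline F$ with $\ell(\overline F)\le3\ell(F)$ and the following property. For each path $\Gamma$ in $G$, the components of $F$ that $\Gamma$ meets lie in a single component of $\overline F$, with exceptions of total length at most $\ell(\Gamma\setminus F)$.
\end{lemma}

\begin{proof}
We run the prize-collecting moat growth of~\cite{GW}. Its nodes are the components of $F$, and any two are joined by an edge whose length is their distance in $G$. The budget $b(U)$ of a set of nodes is their total length.

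Initially each node is a cluster. A cluster $U$ raises its weight $x_U$ at unit speed while $\sum_{U'\subseteq U}x_{U'}<b(U)$, and it is \emph{exhausted} once equality holds. When the weights of the sets crossed by an edge between two clusters add up to its length, we select the edge and merge the clusters. We stop when all current clusters are exhausted. Then, as long as some exhausted cluster, past or present, is left by exactly one selected edge, we delete that edge.

At each moment of the growth, the surviving edges between the current clusters form a forest in which no exhausted cluster is a leaf. The growing clusters therefore have average degree at most two. So the surviving edges have total length at most $2\sum_Ux_U\le2\ell(F)$. Add the corresponding shortest paths to $F$ to obtain $\overline F$.

Let $\mathcal P$ be the set of nodes met by $\Gamma$. Call a cluster \emph{splitting} if it contains some but not all of $\mathcal P$. Such a cluster separates two consecutively visited nodes, so the splitting clusters weigh at most $\ell(\Gamma\setminus F)$ in total. The exceptions are the members of $\mathcal P$ that lie in an exhausted splitting cluster.

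Let $U$ be a maximal exhausted splitting cluster. Its subclusters, including $U$ itself, weigh exactly $b(U)$. Those that miss $\mathcal P$ weigh at most $b(U\setminus\mathcal P)$. Its splitting subclusters therefore weigh at least $b(U\cap\mathcal P)$. Summing over these disjoint sets $U$ bounds the length of the exceptions.

No exhausted cluster separates two of the other members of $\mathcal P$. They lie in one final cluster, and no deletion disconnects them.
\end{proof}

\subsection{Assembling the Paths}

\begin{proof}[Proof that $\FIX\lesssim\CUT$]
Put $R(F)=\sum_q\lambda_qd_F(s_q,t_q)$. Let $\Pi$ be the set of pairs that occur in $\Pi_M$. It contains $q$ with probability $p_q=1-e^{-\lambda_q/M}$, and $\lambda_q(1-p_q)\le Mp_q$. By (F2),
\[
\E R(F(\Pi))=\sum_q\lambda_q(1-p_q)\,\E\,d_{F(\Pi\setminus q)}(s_q,t_q)\lesssim M\sum_qp_q\,\E\,\xi(q,\Pi\cup q)\le M\sigma(M).
\]
So for each $j\ge1$ there is a forest $F_j$ whose parameters $B_j=\ell(F_j)$ and $R_j=R(F_j)$ satisfy $2^jB_j+4^{-j}R_j\lesssim2^j\sigma(8^j)$.

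By (F1), some forest $F_0$ connects all pairs and has $B_0\le2P(1)$; it has $R_0=0$. End the sequence with $F_m=\emptyset$, where $m\ge1$ is so large that $4^{-m}R(\emptyset)\le P(1)$. Lemma~\ref{lem:sample} gives
\begin{equation}\label{eq:sum}
\sum_{j=0}^m\bigl(2^jB_j+4^{-j}R_j\bigr)\lesssim\CUT.
\end{equation}
Let $U_j$ be the result of applying Lemma~\ref{lem:close} to $\overline{F_j}\cup\overline{F_{j+1}}$. Then $\ell(U_j)\le9(B_j+B_{j+1})$.

Fix a pair $\{s,t\}$. Put $\delta=d(s,t)$ and $r_j=d_{F_j}(s,t)$, so that $r_0=0$ and $r_m=\delta$. Let $k$ be the first index with $r_{k+1}\ge\delta/8$.

For $j\le k$, apply the property in Lemma~\ref{lem:close} to a simple path realizing $r_j$. Its edges in $F_j$ have length at least $\delta-r_j>r_j$, so it meets a component that is not an exception. Let $s_j$ and $t_j$ be its first and last vertices in such components. They lie in one component $K_j$ of $\overline{F_j}$, and
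\[
d(s,s_j)+d(t,t_j)\le2r_j.
\]
In particular, $s_0=s$ and $t_0=t$.

We have $\ell(K_j)\ge d(s_j,t_j)>3\delta/4$. For $j<k$, a path of length less than $\delta/2$ joins $K_j$ to $K_{j+1}$. Neither can lie in an exception for this path, so both lie in one component of $U_j$.

Now cut the pair into pieces, each with the pair's rate. For $j<k$, put $\{s_j,s_{j+1}\}$ and $\{t_j,t_{j+1}\}$ in a family $D_j$. Put $\{s_k,t_k\}$ in $D_k$. The pieces chain together from $s$ to $t$. Those in $D_j$ are connected in $U_j$, and their distances sum to at most $8(r_j+r_{j+1})$. For the last piece this follows from $d(s_k,t_k)\le\delta+2r_k\le8r_{k+1}+2r_k$.

Do this for every pair. By Lemma~\ref{lem:interp}, $D_j$ can be routed at a cost of at most a constant times
\[
(B_j+B_{j+1})^{2/3}(R_j+R_{j+1})^{1/3}\le2^j(B_j+B_{j+1})+4^{-j}(R_j+R_{j+1}).
\]
By~\eqref{eq:sum}, the total is $O(\CUT)$. This proves Theorems~\ref{thm:main} and~\ref{thm:cut}.
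\end{proof}

\section{The Unbounded Saving from Balancing}\label{sec:gap}

\begin{theorem}\label{thm:gap}
For infinitely many $n$ there are an $n$-node graph with $\ell\equiv1$, symmetric demands with all nonzero rates at least one, and an online policy of cost $A$, such that
\[
\FIX\gtrsim\Bigl(\frac{\log n}{\log\log n}\Bigr)^{1/9}A.
\]
\end{theorem}

\subsection{The Network}
Let $m\ge8$ be a perfect cube, and put
\[
J=N=m^3,\qquad b=2m^2,\qquad \rho_j=N^{J+1-j},\qquad k_j=\rho_jb^{J-j}.
\]

\paragraph{Sheets}
Start with a planar square of side $\rho_0$, the \emph{sheet} of level $0$. For $j=1,\dots,J$, cut each sheet of level $j-1$ into $N^2$ squares of side $\rho_j$. Replace each square by $b$ copies glued along their boundary. These copies are the sheets of level $j$.

Finally, cut the sheets of level $J$ into unit squares, called \emph{tiles}. The graph has a node for each tile and a node for each unit side after gluing. Each tile is joined to its four sides. If there are $D$ tiles and $n_j$ sheets of level $j$, then
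\begin{equation}\label{eq:count}
n_j\rho_jk_j=D.
\end{equation}

\paragraph{Terminals}
In each square of side $\rho_j$, with $j\ge1$, place an $m\times m$ grid of \emph{sites} with spacing $\rho_j/(3m)$, at distance at least $\rho_j/3$ from the boundary. Assign two of the $b$ copies to each site, and call them twins.

Each copy gets a new node, its \emph{terminal}. Join the terminal by a separate path of $\rho_j/m$ edges, a \emph{spoke}, to every tile that descends from this copy and meets the disc of radius $\rho_j/m$ around its site. The terminals of twin sheets of level $j$ form a pair of rate $k_j^3$. There are no other demands.

The number of nodes satisfies $J\le\log n\lesssim J\log J$. Hence $J\gtrsim\log n/\log\log n$.

\begin{lemma}\label{lem:fixlow}
$\FIX\ge JD/12$.
\end{lemma}

\begin{proof}
Assign each tile edge to its tile, and each spoke edge to the tile at which the spoke ends. An edge \emph{belongs} to a sheet if its tile descends from that sheet. Map tiles to their centers in the plane, sides to their midpoints and terminals to their sites, and map spokes linearly. The ends of an edge are then at most $2$ apart.

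Follow a path from a terminal of level $j$ to its twin. It first leaves the edges of its own sheet either at the sheet's boundary or at a terminal of a lower-numbered level. In the first case it has used at least $\rho_j/6$ edges. In the second it has traversed a spoke of at least $\rho_{j-1}/m\ge\rho_j$ edges.

Different sheets of level $j$ have disjoint edge sets. So at least $n_j\rho_j/6$ edges have $\lambda_e^{1/3}\ge k_j$. Setting $k_{J+1}=0$ and using~\eqref{eq:count},
\[
\FIX\ge\sum_{j=1}^J(k_j-k_{j+1})\,n_j\rho_j/6\ge JD/12.\qedhere
\]
\end{proof}

\subsection{Shared Storage}
Storing $k_j$ coins for each pair of level $j$ on separate paths takes liquidity of order $JD=m^3D$. Sharing saves a factor $m$.

\begin{lemma}\label{lem:store}
There are edge capacities of total $O(m^2D)$ with the following property. Whenever each pair of level $j$, for all $j$, specifies an amount in $[-k_j,k_j]$, all these amounts can be sent simultaneously by one flow within the capacities.
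\end{lemma}

\begin{proof}
We put a smooth planar vector field on each sheet, starting with zero at level $0$. Consider a square of side $\rho_j$ on which the parent sheet has field $Y$. Copy $i$ of this square will get the field $Y+v_i$. Let its terminal send the amount $\eta_ik_j$. Thus $|\eta_i|\le1$, and twins have opposite values.

\emph{The perturbations.} Rescale the square to side one, with its center at the origin. Choose orthonormal coordinates $(x_1,x_2)$ in which $Y(0)=(|Y(0)|,0)$. Fix a smooth radial function $\theta\ge0$ with integral one, supported in the unit disc. Fix also a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

If copy $i$ has site $s=(s_1,s_2)$, put
\[
\theta_i(x)=m^2\theta(m(x-s)),\qquad \varphi_i(x_1)=\psi(m(x_1-s_1))^2.
\]
Let $\bar\varphi$ be the average of the $b$ functions $\varphi_i$, and define
\[
v_i=\Bigl(\bar\varphi-\varphi_i,\ \ x_2(\varphi_i'-\bar\varphi')+\eta_i\int_{-\infty}^{x_2}\theta_i(x_1,\tau)\,d\tau\Bigr).
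\]
The integral carries the terminal's amount in the direction perpendicular to $Y(0)$. The other terms make room for it by shifting some of $Y$ to the other copies. The integrals of twins cancel, so
\begin{equation}\label{eq:div}
\sum_iv_i=0,\qquad\operatorname{div}v_i=\eta_i\theta_i.
\end{equation}

\emph{The size of the fields.} A strip of width $4/m$, in any direction, contains $O(m)$ of the $m^2$ sites. Hence $\bar\varphi\lesssim1/m$ and $|\bar\varphi'|\lesssim1$. Also $|\varphi_i'|\lesssim m\sqrt{\varphi_i}$. The integral is $O(m)$, and it vanishes unless $\varphi_i=1$. For an absolute constant $C_0\ge1$, the second coordinate of $v_i$ therefore satisfies
\[
v_{i,2}^2\le C_0(m^2\varphi_i+1).
\]
Put $c=C_0m^2$ and $L=\max(|Y(0)|,c)$. The first coordinate of $Y(0)+v_i$ has absolute value at most $L'=L-\varphi_i+\bar\varphi$, and $L'\ge c/2$. Consequently
\[
|Y(0)+v_i|\le L'+\frac{v_{i,2}^2}{2L'}\le L+\bar\varphi+\frac1{m^2}=L+O(1/m).
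\]
Each $v_i$ is $O(m^2)$-Lipschitz in the rescaled coordinates of its own level. So $Y$ varies over the present square by $O(m^2\sum_{h\ge1}N^{-h})=O(1/m)$. Each level thus raises $\max(\sup|Y|,c)$ by $O(1/m)$. After $J=m^3$ levels, all fields are still $O(m^2)$.

\emph{The flow.} Return to the original lengths, keeping the values of the fields. From each tile to each of its sides, send the outward flux of the tile's field through that side. This needs capacity $O(m^2)$ on each of $4D$ edges.

The perturbations on copies of a square sum to zero, by~\eqref{eq:div}. At a side node, the tiles on its two sides therefore contribute opposite fluxes of the same continuous field, with the same multiplicity. On the outer boundary the total flux is zero. So flow is conserved at side nodes.

By the divergence theorem, a tile's net outflow is a sum over its ancestor sheets. An ancestor $i$ of level $j$ contributes $\eta_i\rho_j\int\theta_i$, where the integral is over the rescaled tile. Supply this amount along that ancestor's spoke, which needs capacity $\rho_j\int\theta_i$. Since $\theta$ is radial, this capacity does not depend on the chosen coordinates, and so it does not depend on the amounts.

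Each point of a sheet of level $j$ has $b^{J-j}$ copies among the tiles. Its terminal thus sends exactly $\eta_ik_j$, over spokes whose capacities sum to $k_j$. By~\eqref{eq:count}, all spoke edges together have capacity $\sum_jn_jk_j\rho_j/m=m^2D$.
\end{proof}

\subsection{The Policy}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Put $a=m^{2/3}$ and $\varepsilon=m^{-1/3}$. Both $ak_j$ and $\varepsilon k_j$ are integers. Each pair of level $j$ keeps its unsettled net amount in $[-ak_j,ak_j]$. At every moment, the channel displacements equal the flow of Lemma~\ref{lem:store}, scaled by $a$, for the current unsettled amounts. This takes liquidity $O(am^2D)$.

For each pair of level $j$, fix a path of $O(\rho_j)$ edges between its terminals, passing through the common boundary of the twin sheets. Add liquidity $2\varepsilon k_j$ along this path. By~\eqref{eq:count}, these additions total $O(\varepsilon JD)$.

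When a pair's unsettled amount reaches $\pm ak_j$, reset each channel of its path, shifting the balance by $\varepsilon k_j$. This brings the unsettled amount to $\pm(a-\varepsilon)k_j$. The displacements now differ from the prescribed ones by a circulation, which we send off-chain. The policy is feasible and online.

A simple random walk started at $(a-\varepsilon)k_j$ takes $(a^2-(a-\varepsilon)^2)k_j^2\ge a\varepsilon k_j^2$ steps on average to reach $\pm ak_j$. Steps occur at rate $2k_j^3$, so the pair settles at rate at most $2k_j/(a\varepsilon)$. By~\eqref{eq:count}, the total rate of resets is $O(JD/(a\varepsilon))$. Therefore
\[
A\lesssim D\Bigl(am^2+\varepsilon m^3+\frac{m^3}{a\varepsilon}\Bigr)=3m^{8/3}D.
\]
Lemma~\ref{lem:fixlow} gives $\FIX/A\gtrsim m^{1/3}=J^{1/9}$.
\end{proof}

\section{Discussion and Future Work}
In our model, with symmetric demands, the largest factor that balancing can save over fixed paths lies between orders $(\log n/\log\log n)^{1/9}$ and $(\log n)^{1/6}$. We have not closed this gap. It comes from a single step: Lemma~\ref{lem:policy} allows $J$ time scales to share storage at $J^{1/2}$ times the price of one, while Lemma~\ref{lem:store} achieves $J^{2/3}$. Our constants are large, so the theorems describe growth with $n$ and do not give numerical estimates for deployed networks.

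The comparison depends on choosing liquidities to suit the routing. It does not bound the value of balancing when liquidities are prescribed or the demand rates are unknown. It also leaves open richer on-chain operations, such as resizing a channel, settling more than a channel's liquidity in one record, or using multi-party channels.

\end{document}
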